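# Jointly Private Episodic Reinforcement Learning with Heavy-tailed Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular episodic Markov decision processes (MDPs) under pure joint differential privacy (JDP), when each reward has a bounded $(1+v)$-th moment and the rewards of one user may be arbitrarily dependent. We ask whether an agent must pay for privatizing its whole table of rewards, or only for the decisions it derives from that table. The answer lies between the two. With $S$ states, $A$ actions, horizon $H$, known transitions, $v\le1$ and $K\ge SAH/\epsilon$ episodes, the minimax regret is
$$\tilde\Theta\Big(HK^{\frac1{1+v}}\Big[\frac{SH}{\epsilon}+SA\Big(\frac H\epsilon\Big)^{\frac v{1+2v}}\Big]^{\frac v{1+v}}\Big).$$
The earlier upper bound has $SAH/\epsilon$ inside the bracket. We first give an algorithm for known transitions that covers every $v\in(0,\infty]$ and $K\ge SA$. We then show that, for $v<1$, unknown transitions add only a term of lower order in $K$. Finally, we prove a matching lower bound.

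## 1 Introduction

In many applications of reinforcement learning (RL), an episode is the session of one person, whose states and rewards are sensitive. The usual protection is *joint differential privacy* (Kearns et al., 2014; Vietri et al., 2020). It requires that the actions given to everyone else depend only slightly on that person.

Rewards such as spending or viewing time are often heavy-tailed. Wu et al. (2023) introduced private RL with such rewards. They split the privacy budget over the $H$ steps and release a noisy sum for each of the $SAH$ rewards. Their regret bound therefore depends on the product of $SA$ and $H/\epsilon$.

Their moment condition concerns one reward at a time, and so does their analysis of the reward estimates. Both make sense when the heavy tail belongs to the *user*, as with a rare customer who spends heavily at every step. Such a user is the natural reason to split the budget. It is less clear that the whole table has to be released, because a policy consists of only $SH$ decisions.

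For bandits with bounded rewards, Luu (2026) showed that releasing one decision is cheaper under JDP than releasing all the means. There the gain in minimax regret disappears once $K\ge A/\epsilon^2$ or $\epsilon$ is constant. We determine what happens in MDPs with heavy-tailed users. Our contributions are as follows.

1. For known transitions, we give an algorithm whose regret is optimal in $S,A,H,K$ and $\epsilon$, up to logarithms, for every moment order. For $v\le1$ the gain appears in the leading term, even at $\epsilon=1$. The main new step is a private construction of an exploration policy that reveals $\tilde O(SH)$ bits instead of $SAH$.

2. For $v<1$, we remove the knowledge of the transitions at a cost of lower order in $K$.

3. We prove a matching lower bound directly from the definition of JDP. It replaces the JDP lower bound of Wu et al., which our upper bounds show cannot hold with a uniform constant.

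Table 1 summarizes the results. Throughout, we write
$$\alpha=\frac v{1+v},\quad \gamma=\min\{\alpha,\tfrac12\},\quad \kappa=\frac H\epsilon,\quad \lambda=\frac{SA}K,\quad \Delta=\min\{1,\lambda\kappa\}^\alpha,$$
$$\Phi=\min\Big\{1,\ (S\kappa/K)^\alpha+\lambda^\gamma+(\lambda\Delta)^{\frac\gamma{1+\gamma}}\Big\}.$$
Related work and all proofs are in the Appendix.

| Problem | Moments | Source | Upper bound | Lower bound |
|---|---|---|---|---|
| MDP | $v\le1$ | Wu et al. (2023) | $\tilde O(HK(\lambda\kappa)^\alpha)$ + transition terms | see Remark 4 |
| Bandit ($S=H=1$) | $v=\infty$ | Luu (2026) | $\tilde O(K\Phi)$ | $\Omega(K\Phi)$ |
| MDP, known transitions | all $v$ | **this paper** | $\tilde O(HK\Phi)$ | $\Omega(HK\Phi)$ |
| MDP | $v<1$ | **this paper** | $\tilde O(HK\Phi)+o(K^{\frac1{1+v}})$ | $\Omega(HK\Phi)$ |

*Table 1: Expected regret under $\epsilon$-JDP. $\tilde O$ hides powers of $\log(SAHK)$.*

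## 2 Preliminaries

### 2.1 MDPs with Heavy-tailed Users

A *node* is a pair $j=(h,s)$, and a *cell* is a pair $i=(j,a)$. When $i$ and $j$ appear together, $j$ is the node of $i$. Let $N=SH$. We assume $A\ge2$, $K\ge SA$ and $\epsilon\in(0,1]$.

Each user draws a reward table $(X(i))_i$, independently of the other users, from a common unknown law. The only assumption on this law is
$$\mathbb E|X(i)|^{1+v}\le1\quad\text{for every } i,$$
where $v$ is known. A general moment bound $u$ multiplies all regrets by $u^{1/(1+v)}$. The case $v=\infty$ means $|X(i)|\le1$ and $\alpha=1$. We write $r(i)=\mathbb EX(i)$.

States follow a transition kernel $P$, independently of the table. We regard the initial distribution as part of $P$. As in Wu et al., the agent chooses a randomized Markov policy $\pi^k$ before episode $k$ and then observes the trajectory. With values computed from $(P,r)$ and averaged over the initial state,
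$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*-V^{\pi^k}\big).$$

Let $\mathcal X$ be the polytope of occupancy measures $z=(z(i))_i$, with unreachable nodes deleted. Put $z(j)=\sum_az(j,a)$. The policy $\pi_z(a|j)=z(j,a)/z(j)$, with a default action where this is undefined, has occupancy $z$. If $x$ is a nonnegative combination of points of $\mathcal X$, then $|x|$ is the sum of the coefficients, so that $x/|x|\in\mathcal X$.

The linear function
$$g(z)=\sum_iz(i)\big(V^*(j)-Q^*(i)\big)$$
is the regret of $\pi_z$ in one episode. On $\mathcal X$ it equals $V^*-\langle z,r\rangle$. We fix $z^*\in\mathcal X$ with $g(z^*)=0$.

### 2.2 JDP in Episodic Reinforcement Learning

For privacy, a user is an arbitrary *response tree*. It specifies an initial state and, for every sequence of actions, a reward and a next state.

**Definition 1** (Vietri et al., 2020). An agent is $\epsilon$-JDP if, for every $k$, replacing the tree of user $k$ changes the probability of any event about the actions of the other users by a factor of at most $e^\epsilon$.

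## 3 Private Policy Elimination with Known Transitions

### 3.1 The Privatizer

All data are collected in *surveys*. A survey has a positive design $\mu\in\mathcal X$ and a threshold $B$. It plays $\pi_\mu$ with $n$ fresh users and forms the table
$$\hat r(i)=\frac1{n\mu(i)}\Big(\sum_{k\text{ visits }i}\mathrm{clip}_B\big(X^k(i)\big)+BZ_i\Big).\tag{1}$$
Here $\mathrm{clip}_B$ projects onto $[-B,B]$, and the $Z_i$ are independent standard Laplace variables. The table itself is never published.

A user changes a few entries of (1) substantially, but nobody else knows which ones. The next lemma shows that, in distribution, this amounts to a small change of all entries. Define
$$\|f\|_\mu=\sum_j\mu(j)\max_a|f(j,a)|.$$

**Lemma 1** (Sensitivity of a survey). Fix the trajectories of all users but one. For any two trees of the remaining user, the two tables can be coupled so that $\|\hat r-\hat r'\|_\mu\le41HB/n$ almost surely.

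Let $L=10\ln(2SAHK)$. Let $\sigma_B^2=B^{1-v}$ if $v\le1$, and $\sigma_B^2=1$ otherwise. For $v=\infty$ we use $B=1$ and read $B^{-v}$ as $0$.

**Lemma 2** (Utility of a survey). With probability at least $1-3NAe^{-L}$, every $z\in\mathcal X$ satisfies
$$|\langle z,\hat r-r\rangle|\le HB^{-v}+\sqrt{\frac{2\sigma_B^2LH\,C_\mu(z)}n}+\frac{3BL\,C_\mu(z)}n,\qquad C_\mu(z)=\sum_i\frac{z(i)}{\mu(i)}.$$

### 3.2 Algorithm and Regret

We may assume $\Phi<1$, since otherwise any fixed policy suffices. The exploration rate and the two thresholds are
$$\rho=\min\Big\{1,(\lambda^\gamma/\Delta)^{\frac1{1+\gamma}}\Big\},\quad B=\max\Big\{\frac{S\kappa}K,\frac\lambda\rho\Big\}^{-\frac1{1+v}},\quad B'=\min\{1,\lambda\kappa\}^{-\frac1{1+v}}.$$
Since $\Delta\le\min\{1,(\lambda\kappa)^\gamma\}$, we have $\rho\ge\max\{\lambda,1/\kappa\}$. In particular $B,B'\ge1$.

Let $J=\lfloor\log_2(2KN)\rfloor+2$ and $\Lambda=2J(J+4)(1+\ln N)$. Phase $t$ has a base design $\mu_t$ and uses surveys of size $n=2^t$. Its surviving occupancy measures form the convex set
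$$\mathcal D=\mathcal D(\mu_t)=\Big\{z\in\mathcal X:\ \sum_j\frac{z(j)}{\mu_t(j)}\le\Lambda N,\ \ C_{\mu_t}(z)\le\frac{\Lambda NA}\rho\Big\}.$$
For a large absolute constant $C$, the *fine precision* of the phase is
$$E=C\Big(HB^{-v}+\sqrt{\frac{\sigma_B^2LH\Lambda NA}{\rho n}}+\frac{BL\Lambda N(\kappa+A/\rho)}n\Big).\tag{2}$$
The *coarse precision* $E'$ is (2) with $B'$ in place of $B$ and $A\kappa$ in place of $\kappa+A/\rho$. Put $\ell=\lceil\log_2(\Lambda N)\rceil$ and $\bar E=(\ell+3)E$.

For a set $\mathcal P$ of vectors indexed by nodes, let $\mathcal D[\mathcal P]=\{z\in\mathcal D:(z(j))_j\in\mathcal P\}$ and $g(\mathcal P)=\inf_{\mathcal D[\mathcal P]}g$. The algorithm uses two subroutines, given in Appendix C. Their guarantees assume $z^*\in\mathcal D$ and hold on the good event defined in Appendix B.

**Lemma 3** (SEARCH). For $\theta\ge0$, SEARCH$(\mathcal P,\theta)$ uses $O(L)$ surveys, whose designs satisfy $g\le g(\mu_t)+2\theta+4\bar E$. If it reports failure, then $g(\mathcal P)>\theta$. Otherwise it returns $z\in\mathcal D[\mathcal P]$ with $g(z)\le\theta+\bar E$.

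**Lemma 4** (COVER). COVER makes $O(L^2)$ calls to SEARCH, each with $\theta=O(L\bar E)$. It returns $x$ with
$$|x|\le J+1,\qquad g(x)\le O(L^2\bar E)+\frac{2H}K,\qquad\sum_j\frac{z^*(j)}{x(j)}\le2NJ(1+\ln N).$$

> **Algorithm 1: Private-Heavy-PE**
>
> Let $y_0$ maximize $\sum_i\ln y(i)+A\sum_j\ln y(j)$ over $\mathcal X$, and set $\mu_0=y_0$. For $t=0,1,\dots$, until the users run out:
>
> 1. Let $\bar z$ be the output of SEARCH with no constraint and $\theta=0$.
> 2. Let $x$ be the output of COVER.
> 3. Run a survey with design $\mu_t$ and threshold $B'$. Publish $\tilde r(i)=\hat r(i)+\mathrm{Lap}\big(41A\kappa B'/(n\mu_t(j))\big)$ for all $i$.
> 4. Let $\mathcal Y=\{z\in\mathcal D:\langle z,\tilde r\rangle\ge\max_{z'\in\mathcal D}\langle z',\tilde r\rangle-2E'\}$. Let $y$ maximize $\sum_i\ln y(i)$ over $\mathcal Y+y_0/K$.
> 5. Set $\mu_{t+1}=(\bar z+x+\rho y)/|\bar z+x+\rho y|$.
>
> If $\mathcal D$ is empty or step 1 fails, play a fixed policy from then on.

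**Theorem 1.** Algorithm 1 is $\epsilon$-JDP, even if all its policies are published.

**Theorem 2** (Regret with known transitions). For every $v\in(0,\infty]$, Algorithm 1 has $\mathbb E\,\mathrm{Reg}(K)=\tilde O(HK\Phi)$.

**Remark 1.** For $v\le1$ and $K\ge SA\kappa$, the bound is the one in the abstract. It improves the reward term of Wu et al. by a factor of order $\min\{A,\kappa^{(1+v)/(1+2v)}\}^\alpha$.

The exponent comes from a trade-off. The whole table can be published only to accuracy $\Delta$, so exploring at rate $\rho$ costs $\rho\Delta$ per step. The exploration data then allow a policy to be selected to accuracy $(S\kappa/K)^\alpha+(\lambda/\rho)^\alpha$. The two terms involving $\rho$ balance at $\rho=\kappa^{-v/(1+2v)}$.

**Remark 2.** At $S=H=1$ and $v=\infty$, the quantity $K\Phi$ is the pure-JDP rate of Luu (2026, Theorem 3). Theorems 2 and 4 extend that rate to all numbers of states, horizons and moment orders.

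## 4 Private Policy Elimination with Unknown Transitions

A short private warm-up produces a model $(\hat P,\bar r)$ with $|\bar r|\le1$. Let $\hat Q,\hat V$ be its optimal value functions. We run Algorithm 1 on the polytope of $\hat P$, with enlarged precisions, and replace (1) by
$$\hat r(i)=\hat Q(i)-\hat V(j)+\frac1{n\mu(i)}\Big(\sum_{k\text{ visits }i}\big[\mathrm{clip}_B(X^k(i))+\hat V(j'_k)-\hat Q(i)\big]+(B+2H)Z_i\Big).\tag{3}$$
Here $j'_k$ is the node that user $k$ visits after $i$. The model error then enters the bias only as a product of two small quantities.

**Theorem 3** (Regret with unknown transitions). For $v\le1$, there is an $\epsilon$-JDP agent that does not know $P$ and satisfies
$$\mathbb E\,\mathrm{Reg}(K)\le\tilde O(HK\Phi)+\mathrm{poly}(S,A,H,1/\epsilon,L)\,K^{\frac{2(1+v)}{3+5v}}.$$

**Remark 3.** The last exponent is below $1/(1+v)$ exactly when $v<1$. In that case the bound is optimal up to logarithms once $K$ exceeds a polynomial in $S,A,H,1/\epsilon$ that depends on $v$. For $v=1$ we do not claim optimality with unknown transitions.

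## 5 Lower Bounds

In the hard instances, the initial state is uniform and never changes. The actions at each node are grouped in pairs, and a hidden bit marks one action of each pair as *good*. A rare *heavy* user gives a large reward to every good action at every step. At about half of the nodes, one good action also carries a small planted bonus.

To find the bonus, an agent has to try most good actions many times. If it also tries the bad ones, it pays their gap. If it avoids them, its actions reveal $\Omega(SAH)$ bits that only the heavy users could have supplied.

**Theorem 4** (JDP regret lower bound). There is an absolute constant $c>0$ such that, for every $v\in(0,\infty]$ and every $\epsilon$-JDP agent, some instance has $\mathbb E\,\mathrm{Reg}(K)\ge cHK\Phi$. This holds even if the agent knows $P$.

**Remark 4.** Wu et al. (2023, Theorem 8) state the bound $\Omega((SA/\epsilon)^\alpha K^{1-\alpha})$ for $H=1$. Their proof uses Lemma 9 of Vietri et al. (2020), which Luu (2026, Proposition 2) disproved. The conclusion fails as well. Fix $S$ and $v<1$, and take $\epsilon=1/A$ and $K=A^p$ for any sufficiently large fixed $p$. As $A\to\infty$, Theorem 3 gives a regret smaller by a power of $A$.

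**Remark 5.** Theorem 4 uses dependence between steps, while the upper bounds also cover independent rewards. Applying Theorem 4 to the first step alone shows that, for independent rewards and fixed $H$, the rate is still tight in $S,A,K$ and $\epsilon$.

## 6 Conclusion and Future Work

We determined the minimax regret of jointly private RL with heavy-tailed users, up to logarithms. This holds for all moment orders when the transitions are known, and for $v<1$ and large $K$ when they are not. For $v\le1$, the number of actions is multiplied by $(H/\epsilon)^{v/(1+2v)}$ rather than by $H/\epsilon$.

Three questions remain. Our algorithm uses exponentially large candidate sets, and we do not know an efficient version. The lower bound uses the rule that a Markov policy is fixed before each episode, and an agent that reacts to the current user's rewards might do better. Finally, we have not treated approximate JDP.

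# Appendix

## A Related Work and Challenges

Bubeck et al. (2013) and Zhuang and Sui (2021) treat heavy-tailed rewards without privacy, and Tao et al. (2022) treat private heavy-tailed bandits. For private MDPs, Vietri et al. (2020), Chowdhury and Zhou (2022), Qiao and Wang (2023) and Wu et al. (2023) all release a statistic for every cell. Hard instances built from rare large observations appear in Barber and Duchi (2014) and Kamath et al. (2022).

The closest work is Luu (2026), which relates hidden actions to amplification by subsampling and random allocation (Balle et al., 2018; Feldman and Shenfeld, 2025). Three ideas that we use appear there for bounded bandits:

- A hidden random action makes selection cheaper than estimation.
- Rare exploration should be mixed with a well-selected candidate.
- A lower bound follows from showing that low regret reveals many arm means.

That paper also treats private contexts and approximate privacy. For bounded MDPs with unknown transitions, it gives a PAC bound whose privacy term scales as $S^4H^5/\epsilon$ and refutes the lower bounds of Vietri et al.

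Our other borrowed tools are calibration to an $\infty$-Wasserstein distance (Song et al., 2017), the transform of Rosenblatt (1952), policy elimination with a covering design (Dudík et al., 2011), layerwise exploration that ignores rare transitions (Qiao et al., 2022), doubly robust estimation (Jiang and Li, 2016), and packing arguments (Hardt and Talwar, 2010).

**Challenges.** First, a user can encode earlier actions in later states, so amplification must hold along a whole adaptive trajectory. Lemma 1 provides this. Second, one good candidate is not enough in an MDP, because it may miss the nodes that the optimal policy visits. We need a mixture that covers those nodes and is itself finely optimized. Third, selecting even one component of such a mixture by a single exponential mechanism loses a factor $S$ or more, since the component may pass through a poorly sampled node. SEARCH removes this loss by locating such nodes one scale at a time.

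## B Notations and Technical Lemmas

We use two standard mechanisms.

- **Laplace mechanism** (Dwork et al., 2006). Adding independent noise $\mathrm{Lap}(b_i)$ to two vectors with $\sum_i|f_i-f'_i|/b_i\le\epsilon$ gives laws within a factor $e^\epsilon$.
- **Exponential mechanism** (McSherry and Talwar, 2007). Suppose $M$ scores each change by at most $s$ between neighboring inputs. Sampling with weights $\exp(\epsilon\cdot\text{score}/(2s))$ is $\epsilon$-DP. With probability at least $1-e^{-L}$, the selected score is within $2s(\ln M+L)/\epsilon$ of the best.

Two tables are *neighbors* if $\|f-f'\|_\mu\le41HB/n$. If $z(j)\le q\mu(j)$ for all $j$, then neighbors satisfy
$$|\langle z,f-f'\rangle|\le41qHB/n.\tag{4}$$
The same bound holds for the change in a supremum over such $z$.

The *good event* is that every survey satisfies the bound of Lemma 2, every Laplace variable is at most $L$ times its scale in absolute value, and every exponential mechanism meets its guarantee. At most $K$ surveys are completed, so this event has probability at least $1-1/K$.

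Finally, the first-order optimality condition for $y_0$ reads
$$\sum_i\frac{z(i)}{y_0(i)}+A\sum_j\frac{z(j)}{y_0(j)}\le2NA\qquad(z\in\mathcal X).\tag{5}$$
Hence $\mathcal D(y_0)=\mathcal X$, and $z(j)\le2Ny_0(j)$ for all $z\in\mathcal X$.

## C Algorithms and Proofs of Section 3

### C.1 Proof of Lemma 1

*One coordinate.* Let $F$ and $f$ be the standard Laplace distribution function and density. Let $G$ be the distribution function of $\xi+Z$, where $Z\sim F$ is independent of $\xi$, $|\xi|\le1$ and $\Pr(\xi\ne0)\le p$. We claim that
$$|F^{-1}(G(w))-w|\le ep\quad\text{for all } w.\tag{6}$$
This is immediate if $ep\ge1$. Otherwise, use $e^{-|x|}\le f(w+x)/f(w)\le e^{|x|}$. It gives $|G(w)-F(w)|\le(e-1)pf(w)$, and also
$$|F(w\pm ep)-F(w)|\ge(1-e^{-ep})f(w)\ge(e-1)pf(w).$$
These two bounds imply (6).

*The coupling.* Fix a tree, and let $B\xi_i$ be the user's contribution to the sum in (1). The vector $\xi$ is random through the user's actions. It has entries in $[-1,1]$, with at most one nonzero entry per step.

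Put $Y=\xi+Z$ and order the cells by increasing step. Let $G_i$ be the conditional distribution function of $Y_i$ given the earlier coordinates, and set $Z'_i=F^{-1}(G_i(Y_i))$. Then the $Z'_i$ are independent standard Laplace variables. By (6), $|Y_i-Z'_i|\le ep_i$, where $p_i$ is the conditional probability that the user visits $i$, given the earlier coordinates.

*Bounding $p_i$.* Let $i$ be at step $h$. Let $q_j$ be the probability of visiting $j$, given the coordinates of $Y$ at steps before $h$. The $q_j$ at step $h$ sum to at most one. The action at step $h$ uses a fresh coin, so under the same conditioning $i$ is visited with probability $q_j\mu(i)/\mu(j)$.

It remains to condition on the earlier coordinates at step $h$. Given any trajectory, at most one of them is shifted, so their density is within $e^{\pm1}$ of the product Laplace density. Bayes' rule gives $p_i\le e^2q_j\mu(i)/\mu(j)$.

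Let $\hat r^\circ$ be the table with this user removed and with noise $Z'$. Then
$$|\hat r(i)-\hat r^\circ(i)|\le\frac{e^3Bq_j}{n\mu(j)},\qquad\text{so}\qquad\|\hat r-\hat r^\circ\|_\mu\le\frac{e^3HB}n.$$
The law of $\hat r^\circ$ does not depend on the tree. Gluing the couplings for two trees along $\hat r^\circ$ proves the lemma, since $2e^3<41$. ∎

### C.2 Proof of Lemma 2

Under a Markov policy, the visit to $i$ is independent of $X(i)$. The clipped reward has bias at most $B^{-v}$ and second moment at most $\sigma_B^2$. Bernstein's inequality and the Laplace tail give, with probability at least $1-3e^{-L}$,
$$|\hat r(i)-r(i)|\le B^{-v}+\sqrt{\frac{2\sigma_B^2L}{n\mu(i)}}+\frac{3BL}{n\mu(i)}.$$
Take a union bound, multiply by $z(i)$ and sum. Cauchy–Schwarz with $\sum_iz(i)=H$ bounds the middle term. ∎

### C.3 SEARCH and the Proof of Lemma 3

Every survey below has threshold $B$ and design $m/|m|$, where $m\ge\mu_t$ and $|m|\le3$. By Lemma 2, for $C$ large enough, its error on $\mathcal D$ is at most $E/8$.

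**Sparse selection.** For every $z\in\mathcal D$ there is $z'\in\mathcal D$ with the same node masses, with $g(z')\le g(z)$, and with at most $2N+1$ nonzero cells. Indeed, once the node masses are fixed, $\mathcal D$ is described by nonnegativity, at most $N$ outflow equations, at most $N$ inflow equations, and the bound on $C_{\mu_t}$. A vertex minimizing $g$ has the stated properties.

The $(2N+1)$-sparse points of $\mathcal D[\mathcal P]$ have a subset of size $e^{O(NL)}$ that is $1/K$-dense among them in $\ell_1$. To see this, keep one point from each occupied box of a fine grid on each support. This subset depends only on published information.

Suppose $q\ge1$ and $z(j)\le qm(j)$ for all $j$ and all $z\in\mathcal D[\mathcal P]$. The procedure PICK$(\mathcal P,m,q)$ runs a survey and applies the exponential mechanism to this subset, with scores $\langle z,\hat r\rangle$. By (4), the sensitivity is at most $123qHB/n$. The output $z\in\mathcal D[\mathcal P]$ therefore satisfies
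$$g(z)\le g(\mathcal P)+\frac E4+\frac{2H}K+O\Big(\frac{q\kappa BNL}n\Big)\le g(\mathcal P)+qE.\tag{7}$$

> **Algorithm 2: SEARCH$(\mathcal P,\theta)$**
>
> 1. Fail if $\mathcal D[\mathcal P]$ is empty. Otherwise set $m=\mu_t$ and $q=2^\ell$, and run a survey. Release $\sup_{\mathcal D}\langle z,\hat r\rangle-\sup_{\mathcal D[\mathcal P]}\langle z,\hat r\rangle+\mathrm{Lap}(82\Lambda N\kappa B/n)$. Fail if it exceeds $\theta+E$.
> 2. While $q\ge2$:
>    - (a) Let $T(z)=\{j:z(j)>qm(j)/2\}$, and run a survey. Use the exponential mechanism to select $T$ among the sets $T(z)$, $z\in\mathcal D[\mathcal P]$, with score $\sup\{\langle z,\hat r\rangle:z\in\mathcal D[\mathcal P],\ T(z)=T\}$. Add the constraint $T(z)=T$ to $\mathcal P$.
>    - (b) Let $z'=\text{PICK}(\mathcal P,m,q)$. Set $m\leftarrow m+(2/q)z'$, and then $q\leftarrow q/2$.
> 3. Return PICK$(\mathcal P,m,1)$.

**An invariant.** Whatever the data, $z(j)\le qm(j)$ for all $j$ and all $z\in\mathcal D[\mathcal P]$. Initially this follows from the definition of $\mathcal D$. In an iteration, the new constraint gives $z(j)\le qm(j)/2$ off $T$. On $T$, the update at least doubles $m(j)$, because $T(z')=T$. So the invariant survives the halving of $q$.

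The coefficients $2/q$ sum to at most $2$, so $|m|\le3$. By (4), the scores in step 2(a) have sensitivity at most $123qHB/n$, and the statistic in step 1 has sensitivity at most $82\Lambda NHB/n$.

**Accuracy.** Since $z^*\in\mathcal D$, the release in step 1 is within $E$ of $g(\mathcal P)$. Failure thus implies $g(\mathcal P)>\theta$. Otherwise $g(\mathcal P)\le\theta+2E$.

In step 2(a), $\sum_jz(j)/m(j)\le\Lambda N$ gives $|T(z)|\le2\Lambda N/q$. The logarithm of the number of candidates is therefore $O(\Lambda NL/q)$, which cancels the factor $q$ in the sensitivity. Using $q\le2\Lambda N$, the mechanism loses $O(\kappa B\Lambda NL/n)$. Each iteration therefore raises $g(\mathcal P)$ by at most $E$, and $g(\mathcal P)\le\theta+(\ell+2)E$ throughout. By (7) with $q=1$, the output has $g\le\theta+\bar E$.

In step 2(b), the error $qE$ in (7) is offset by the coefficient $2/q$. Every design satisfies
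$$g(m/|m|)\le g(\mu_t)+\sum_q\frac2q\big(\theta+(\ell+2)E+qE\big)\le g(\mu_t)+2\theta+4\bar E.$$
At most $2\ell+2=O(L)$ surveys are used. ∎

### C.4 COVER and the Proof of Lemma 4

> **Algorithm 3: COVER**
>
> Let $x=y_0/K$ and $l_0=\lfloor\log_2N\rfloor+1$, and let $U$ be the set of all nodes. While $U\neq\emptyset$, perform the following *sweep*.
>
> 1. Set $W=U$.
> 2. For $l=l_0-1,\dots,0$, call SEARCH with $\theta=l\bar E$ and the constraint that at least $2^l$ nodes $j\in W$ have $z(j)\ge(N/2^l)x(j)$. If it returns $z$, remove $2^l$ such nodes from $W$ and set aside $(2^l/N)z$.
> 3. Add the vectors set aside to $x$, and set $U\leftarrow U\setminus W$.
>
> Return $x$.

**Number of sweeps.** When a node is removed from $W$, step 3 at least doubles $x(j)$. A node removed in sweep number $\nu$ was removed in all earlier sweeps. At that moment, by (5),
$$2^{\nu-1}y_0(j)/K\le x(j)\le z(j)\le2Ny_0(j).$$
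So there are at most $J$ sweeps. Each sweep adds vectors with $g\le l_0\bar E$, with coefficients summing to at most one. This proves the bounds on $|x|$, on $g(x)$ and on the number of calls.

**Coverage.** Fix a sweep. We show by downward induction that the following holds after level $l$.

$(*_l)$ Every $z\in\mathcal D$ with $g(z)\le l\bar E$ has $z(j)\ge(N/2^l)x(j)$ at fewer than $2^l$ nodes of $W$.

The statement $(*_{l_0})$ holds at the start because $2^{l_0}>N$. If SEARCH fails at level $l$, Lemma 3 gives $(*_l)$.

Suppose instead that SEARCH returns $z$, and that some $z'$ violates $(*_l)$ after the removal. The two sets of $2^l$ nodes are disjoint. The point $(z+z')/2$ lies in $\mathcal D$, has $g\le(l+1)\bar E$, and has mass at least $(N/2^{l+1})x(j)$ at every node of their union. This contradicts $(*_{l+1})$.

Since $W$ only shrinks, every $(*_l)$ applies to $z^*$ at the end of step 2. The $k$-th largest ratio $z^*(j)/x(j)$ on $W$ is thus at most $2N/k$, so these ratios sum to at most $2N(1+\ln N)$. Each node belongs to the final $W$ of exactly one sweep, and $x$ only grows. Summing over the sweeps proves the last bound. ∎

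### C.5 Proof of Theorem 1

Each user belongs to at most one survey. A complete survey feeds exactly one release, and an incomplete survey feeds none.

Each release is $\epsilon$-DP with respect to neighboring tables. For SEARCH and PICK, this follows from the invariant in C.3, which holds for all data. For step 3 of Algorithm 1, neighbors satisfy
$$\sum_i\frac{n\mu_t(j)\,|f(i)-f'(i)|}{41A\kappa B'}\le\frac{n\|f-f'\|_{\mu_t}}{41\kappa B'}\le\epsilon.$$

Fix a user. Condition on everything before that user's survey and on the trajectories of its other members. None of this depends on the user's tree. Integrating over the coupling of Lemma 1 shows that the law of the release changes by a factor of at most $e^\epsilon$ when the tree changes. All later policies and actions depend on the user only through this release. ∎

### C.6 Proof of Theorem 2

The complement of the good event contributes at most $2H$, so we work on the good event.

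**The optimum survives.** We have $z^*\in\mathcal D(\mu_0)$ by (5). Suppose $z^*\in\mathcal D(\mu_t)$. By Lemma 3, step 1 succeeds and $g(\bar z)\le\bar E$.

Lemma 2, the bound $1/\rho\le\kappa$ and the Laplace tails give $|\langle z,\tilde r-r\rangle|\le E'$ on $\mathcal D$. Hence $z^*\in\mathcal Y$, and $g\le4E'$ on $\mathcal Y$. First-order optimality of $y$ gives $\sum_iz^*(i)/y(i)\le NA$.

The normalizer in step 5 lies in $[1,J+4]$. Together with Lemma 4 and the choice of $\Lambda$, this gives $z^*\in\mathcal D(\mu_{t+1})$. It also gives
$$g(\mu_{t+1})\le O(L^3E)+\rho\min\{2H,4E'\}+4H/K.$$

**Summation.** Phase $t$ has $O(L^3)$ surveys of $2^t$ users, and their designs satisfy $g\le g(\mu_t)+O(L^2E)$. Every phase reached has $2^t\le2K$. Both $nE$ and $n\min\{H,E'\}$ are nondecreasing in $n$. The regret is therefore
$$\tilde O\big(H+KE+\rho K\min\{H,E'\}\big),$$
with $E$ and $E'$ evaluated at $n=K$.

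Let $\delta=\max\{S\kappa/K,\lambda/\rho\}$, so that $B^{-v}\le B\delta=\delta^\alpha$. The quantity $\sqrt{\sigma_B^2\lambda/\rho}$ is at most $\delta^\alpha$ when $v\le1$, and equals $(\lambda/\rho)^\gamma$ otherwise. The same computation applies to $B'$ when $\lambda\kappa\le1$, while $\Delta=1$ when $\lambda\kappa>1$. Thus
$$\mathbb E\,\mathrm{Reg}(K)=\tilde O\Big(HK\big[(S\kappa/K)^\alpha+(\lambda/\rho)^\gamma+\rho\Delta\big]\Big).$$
If $\Delta\le\lambda^\gamma$, then $\rho=1$ and each of the last two terms is at most $\lambda^\gamma$. If $\Delta\ge\lambda^\gamma$, then
$$(\lambda/\rho)^\gamma=\rho\Delta=(\lambda\Delta)^{\frac\gamma{1+\gamma}}.\tag{8}$$
In both cases the regret is $\tilde O(HK\Phi)$. ∎

## D Proofs of Section 4

In this section, $\lesssim$ hides polynomials in $S,A,H,1/\epsilon,L$. Let $n_0=\lceil K^{2/(3+2\alpha)}\rceil$, which is at least $\sqrt K$. We may assume that $K$ exceeds any fixed polynomial of this kind, since the regret is always at most $2HK$.

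We treat the initial state as a transition from a dummy cell at step $0$. Let $d^\pi$ be the true occupancy of $\pi$, and define
$$\omega(j)=\max_\pi d^\pi(j),\qquad\bar\omega(j)=\omega(j)+\frac1{n_0},\qquad\eta_i=\Big\|\sqrt{P(\cdot|i)}-\sqrt{\hat P(\cdot|i)}\Big\|_2.$$

### D.1 The Warm-up

**Lemma 5.** There is an $\epsilon$-JDP procedure that uses $(NA+1)n_0$ users and publishes $(\hat P,\bar r)$. With probability at least $1-1/K$, every cell satisfies
$$\bar\omega(j)\,\eta_i^2\lesssim n_0^{-1},\qquad\bar\omega(j)\,\big(\bar r(i)-r(i)\big)^2\lesssim n_0^{-2\alpha}.$$

*Proof.* Process the cells in order of their steps. For cell $i$, let $n_0$ fresh users play a policy $\pi_i$, specified below, and make two releases.

- For each next state $s'$, add $\mathrm{Lap}(4/\epsilon)$ to the count of $(i,s')$, and call the positive part $c(i,s')$. Put $c(i)=\sum_{s'}c(i,s')$ and $\hat P(s'|i)=c(i,s')/c(i)$. Use the uniform law if $c(i)=0$.
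- Clip the rewards at $i$ at $B_i=(c(i)\vee1)^{1/(1+v)}$, sum them, and add $\mathrm{Lap}(4B_i/\epsilon)$. Divide by $c(i)\vee1$ and project onto $[-1,1]$ to obtain $\bar r(i)$.

Each release is $\epsilon/2$-DP, and the batches are disjoint. This proves privacy.

Let $m_i=n_0d^{\pi_i}(i)$. Bernstein's inequality and the Laplace tails give, with the required probability,
$$\Big|\sqrt{c(i,s')}-\sqrt{m_iP(s'|i)}\Big|=O\big(\sqrt{L/\epsilon}\big).\tag{9}$$
Normalizing the two vectors yields $(m_i+1)\eta_i^2\lesssim1$.

If $m_i$ exceeds a large multiple of $SL/\epsilon$, then $c(i)\asymp m_i$, and $c(i)$ differs from the true count by $O(SL/\epsilon)$. The rewards are independent of the counts, so the argument of C.2 gives $|\bar r(i)-r(i)|\lesssim(m_i+1)^{-\alpha}$. For smaller $m_i$ this bound is trivial. Since $2\alpha\le1$ and $m_i\le n_0$, it remains to choose $\pi_i$ so that $\omega(j)\lesssim(m_i+1)/n_0$.

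Call $(i,s')$ *trusted* if $c(i,s')\ge C'SH^2L/\epsilon$, for a large constant $C'$. By (9), trusted transitions have $\hat P/P\in[e^{-1/H},e^{1/H}]$, and untrusted ones have $m_iP(s'|i)\lesssim1$.

Let $\pi_i$ maximize the $\hat P$-probability of reaching $i$ through trusted transitions only. This uses only earlier steps. Let $\omega^\flat(j)$ be the largest true probability of reaching $j$ in this way. Then $m_i\ge e^{-2}n_0\omega^\flat(j)$.

Under any policy, the first untrusted transition is $(i,s')$ with probability at most $\omega^\flat(j)P(s'|i)\lesssim1/n_0$. Summing over transitions gives $\omega-\omega^\flat\lesssim1/n_0$ at every node, as required. ∎

### D.2 Proof of Theorem 3

Lemma 1 applies to (3) with $B+2H$ in place of $B$, because a user's contribution at step $h$ still depends only on the actions up to step $h$. We calibrate the releases to this value, and privacy follows as in C.5.

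Now $\mathcal X$ is the polytope of $\hat P$. We keep the definition $g(z)=\sum_iz(i)(V^*(j)-Q^*(i))$, with the *true* value functions. Then $0\le g\le2H^2$ on $\mathcal X$, and $g$ vanishes at the $\hat P$-occupancy $z^*$ of a policy that is greedy for $Q^*$. We work on the event of Lemma 5.

**Step 1: occupancies.** Fix a policy $\pi$ with $\hat P$-occupancy $z$. In the vector of square roots of the path probabilities, replace $\hat P$ by $P$ one step at a time, starting from the first. The change at step $h$ has squared norm $\sum_{i\text{ at step }h}d^\pi(i)\eta_i^2\lesssim1/n_0$. The triangle inequality gives
$$\big|\sqrt{d^\pi(i)}-\sqrt{z(i)}\big|\lesssim n_0^{-1/2}.\tag{10}$$
In particular $z(j)\lesssim\bar\omega(j)$. Also, the true regret $g(d^\pi)$ exceeds $2g(z)$ by $\lesssim1/n_0$.

**Step 2: values.** Put $\zeta=r+P\hat V-\hat Q$ and $\psi=V^*-\hat V$. We claim that
$$\bar\omega(j)\,\zeta(i)^2\lesssim n_0^{-2\alpha},\qquad\bar\omega(j)\,\psi(j)^2\lesssim n_0^{-2\alpha}.\tag{11}$$
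The first bound follows from Lemma 5, since $\zeta=(r-\bar r)+(P-\hat P)\hat V$.

For the second, note that $|\psi(j)|\le\max_a(|\zeta|+P|\psi|)(j,a)$. Unrolling this inequality shows that $\psi(j)^2$ is at most $H$ times the expected sum of $\zeta^2$ along some policy started at $j$. Precede that policy by one that reaches $j$ with probability $\omega(j)$. This gives
$$\omega(j)\psi(j)^2\le H\sum_{j',a'}\omega(j')\,\zeta(j',a')^2.$$
The additional $1/n_0$ in $\bar\omega$ is harmless, because $|\psi|\le2H$.

**Step 3: surveys.** Consider a survey with design $\mu\ge\mu_t/3$, and let $d=d^{\pi_\mu}$. For $z\in\mathcal D$ we have $z(i)/\mu(i)\lesssim1$. By (10), and since $K$ is large, $\sum_iz(i)d(i)/\mu(i)\le2H$.

Without clipping, the mean of (3) is
$$f(i)=\hat Q(i)-\hat V(j)+\zeta(i)d(i)/\mu(i).$$
Each user's term has second moment at most $d(i)(2\sigma_B^2+8H^2)$. The proof of Lemma 2 therefore bounds $|\langle z,\hat r-f\rangle|$ by twice the bound stated there, plus $\lesssim n^{-1/2}$.

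By the flow equations of $\hat P$, the number $c_0=\sum_iz(i)(\psi(j)-\hat P\psi(i))$ does not depend on $z\in\mathcal X$. Substituting the definitions gives
$$\langle z,f\rangle+g(z)-c_0=\sum_i\frac{z(i)}{\mu(i)}\zeta(i)\big(d(i)-\mu(i)\big)+\sum_iz(i)\,(\hat P-P)\psi(i).$$
In the first sum, write $d-\mu=(\sqrt d+\sqrt\mu)(\sqrt d-\sqrt\mu)$. By (10) and (11), the sum is $\lesssim n_0^{-1/2-\alpha}$ in absolute value.

In the second sum, Cauchy–Schwarz bounds the absolute value of the $i$-th term by
$$\sqrt{z(i)}\,\eta_i\Big(2\sum_{j'}z(i)(P+\hat P)(j'|i)\,\psi(j')^2\Big)^{1/2}.$$
By (10), $z(i)(P+\hat P)(j'|i)\lesssim\bar\omega(j')$. By Lemma 5 and (11), this term is also $\lesssim n_0^{-1/2-\alpha}$.

**Step 4: regret.** The accuracy arguments of C.3, C.4 and C.6 use the tables only through the fact that $\langle z,\hat r\rangle$ approximates a constant minus $g(z)$ on $\mathcal D$. They remain valid when $E$ and $E'$ are increased by a suitable polynomial times $n^{-1/2}+n_0^{-1/2-\alpha}$.

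Replacing $g\le2H$ by $g\le2H^2$ in the terms that involve $y_0$ adds $\lesssim1$ to the regret. The cap $2H$ on the regret of $y$ is not needed, because $K\ge SA\kappa$.

By Step 1, the true expected regret, including the warm-up, is $\tilde O(HK\Phi)$ plus
$$\lesssim n_0+\sqrt K+Kn_0^{-1/2-\alpha}+K/n_0\lesssim K^{2/(3+2\alpha)}.$$
Finally, $2/(3+2\alpha)=2(1+v)/(3+5v)$. ∎

## E Proofs of Section 5

In all instances, the state is uniform and constant during an episode. Expected regret is then the expected sum of the gaps of the actions taken. Each user is independently heavy with probability $p$ and *light* otherwise. Let $\mathcal H$ be the set of heavy users, and let $O$ be the list of the light users' actions.

### E.1 A Reconstruction Bound

**Lemma 6.** Condition on information that includes $\mathcal H$ and the trees of the light users. Suppose that the bits $\xi_1,\dots,\xi_d$ are then independent and uniform. Under $\epsilon$-JDP, the mutual informations $I_b=I(\xi_b;O)$ satisfy $\sum_bI_b\le\epsilon|\mathcal H|$. Any guess of $\xi_b$ from $O$ errs with probability at least $\frac12-\sqrt{I_b/2}$.

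*Proof.* Replace the heavy users, one at a time, by a fixed tree. Since $O$ contains none of their actions, each replacement changes its law by a factor of at most $e^\epsilon$. The law of $O$ given $\xi$ thus has divergence at most $\epsilon|\mathcal H|$ from a law that does not depend on $\xi$. By independence of the bits, $\sum_bI_b\le I(\xi;O)\le\epsilon|\mathcal H|$. The last claim is Pinsker's inequality, applied to the joint law of $(\xi_b,O)$ and the product of its marginals. ∎

### E.2 Proof of Theorem 4

**Part 1: the cost of the decisions.** Let $p=\min\{1/4,S\kappa/(16K)\}$, so that $\epsilon Kp\le N/16$. At each node $j$, a uniform bit $\xi_j$ selects one of the first two actions. That action pays $p^{-1/(1+v)}$ for heavy users, and all other rewards are zero. The gap is $p^\alpha$.

Condition on $\mathcal H$ and on all the states. Let $n_j$ be the number of light users who visit $j$. Each of their actions at $j$ is a guess of $\xi_j$. We have $\mathbb En_j\ge3K/(4S)$ and $\mathbb En_j^2\le2(K/S)^2$. By Lemma 6 and Cauchy–Schwarz, the expected number of wrong actions is at least
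$$\mathbb E\sum_jn_j\Big(\frac12-\sqrt{I_j/2}\Big)\ge\frac{3HK}8-\frac KS\sqrt{N\epsilon Kp}\ge\frac{HK}8.$$
The regret is therefore $\Omega(HK\min\{1,S\kappa/K\}^\alpha)$.

**Part 2: the cost of exploration.** Assume $A\ge30$ and $\Delta\ge\lambda^\gamma$. Set
$$A'=\lfloor A/2\rfloor,\qquad p=\min\{1,\lambda\kappa\}/48,\qquad\tau=\lceil\rho/\lambda\rceil.$$
Then $\epsilon Kp\le NA'/16$ and $\tau\le2\rho/\lambda\le K/(4S)$.

We need two laws $Q_0,Q_1$ with $L^{1+v}$ norm at most $1/2$, with means $0$ and $\Omega(\tau^{-\gamma})$, and with $\mathrm{TV}(Q_0^{\otimes\tau},Q_1^{\otimes\tau})\le1/40$.

- For $v\le1$, let $Q_0$ be the point mass at $0$. Let $Q_1$ equal $\frac12(40\tau)^{1/(1+v)}$ with probability $1/(40\tau)$, and $0$ otherwise.
- For $v>1$, let both be supported on $\pm\frac12$, with mass $\frac12$ and $\frac12+\frac1{60\sqrt\tau}$, respectively, at $+\frac12$. Pinsker's inequality gives the bound on the total variation.

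*The prior.* At each node, form $A'$ pairs of actions. A uniform bit $\xi_{j,b}$ makes one member of pair $b$ good and the other bad. Independently, $b_j$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,A'\}$. If $b_j\ne0$, the good member of pair $b_j$ is *planted*.

The reward of a cell is the sum of two parts. The first is $\frac12p^{-1/(1+v)}$ if the user is heavy and the cell is good, and zero otherwise. The second is an independent draw, from $Q_1$ if the cell is planted and from $Q_0$ otherwise. Minkowski's inequality gives the moment condition.

Let $N^+_{j,b}$ and $N^-_{j,b}$ count all visits to the good and the bad member of a pair. Averaging over $(j,b)$, define
$$f^+=\operatorname{avg}\Pr(N^+_{j,b}\le\tau\mid b_j=0),\qquad f^-=\operatorname{avg}\Pr(N^-_{j,b}>\tau/2\mid b_j=0).$$

*Good actions must be tried.* Generate the second part of a cell's rewards in the order of its visits. The event $N^+_{j,b}\le\tau$ depends on these draws only through the first $\tau$. Its probabilities given $b_j=0$ and given $b_j=b$ thus differ by at most $1/40$.

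Node $j$ has at least $K/(2S)$ visits, except with probability at most $e^{-K/(8S)}\le e^{-A/8}\le1/40$. If it does, and its planted action is played at most $\tau$ times, then at least $K/(4S)$ visits have gap $\Omega(\tau^{-\gamma})$. Summing over $(j,b)$ gives
$$\mathbb E\,\mathrm{Reg}(K)\ge c_1HK\tau^{-\gamma}\big(f^+-\tfrac1{20}\big).\tag{12}$$

*Bad actions must be avoided.* A bad action has gap at least $p^\alpha/2$. Hence
$$\mathbb E\,\mathrm{Reg}(K)\ge\tfrac18NA'p^\alpha\tau f^-\ge c_2HK\rho\Delta f^-.\tag{13}$$

*Privacy forbids doing both.* Guess that the good member of a pair is the one with more visits by light users. The guess is correct if $N^+_{j,b}>\tau$, $N^-_{j,b}\le\tau/2$, and fewer than $\tau/2$ of the first $\tau$ visitors of the good member are heavy.

The policy is Markov and fixed before the episode, so whether a user is heavy is independent of the past and of that user's actions. The expected number of heavy users among those first visitors is thus at most $p\tau$. By Markov's inequality, the error probability given $b_j=0$, averaged over $(j,b)$, is at most $f^++f^-+2p$.

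Now condition on all the $b_j$, on the bits at nodes with $b_j\ne0$, on $\mathcal H$, and on the light users' trees. The remaining $d$ bits are independent and uniform, and $\mathbb Ed=NA'/2$. By Lemma 6 and Cauchy–Schwarz, the expected number of errors among them is at least
$$\mathbb E\Big[\frac d2-\sqrt{d\epsilon|\mathcal H|/2}\Big]\ge\frac{NA'}4-\frac12\sqrt{NA'\epsilon Kp}\ge\frac{NA'}8.$$
Hence $f^++f^-+2p\ge1/4$, and one of $f^+,f^-$ is at least $1/10$. By (8), (12) and (13), the regret is $\Omega\big(HK(\lambda\Delta)^{\gamma/(1+\gamma)}\big)$.

**Part 3: combining the bounds.** Part 1 gives the first term of $\Phi$. The third term, $(\lambda\Delta)^{\gamma/(1+\gamma)}$, is a weighted geometric mean of $\lambda^\gamma$ and $\Delta$, so it lies between them. There are three cases.

- If $\Delta\ge\lambda^\gamma$ and $A\ge30$, Part 2 gives both remaining terms.
- If $\Delta\ge\lambda^\gamma$ and $A<30$, both terms are at most $\Delta\le30\min\{1,S\kappa/K\}^\alpha$, so Part 1 suffices.
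- If $\Delta<\lambda^\gamma$, then $v>1$ and $\gamma=1/2$, and it suffices to prove the non-private bound $\Omega(HK\sqrt\lambda)$.

For the last case we use the construction of Auer et al. (2002, Theorem 5.1 and its proof). For $n\ge A\ge2$, it gives a prior on Bernoulli $A$-armed bandits under which every algorithm has expected regret $\Omega(\sqrt{An})$ in $n$ rounds.

Place an independent copy at each node, with $n=\lfloor K/S\rfloor$. Each node receives at least $n$ visits with probability at least $1/2$. The states and the other nodes' reward tables are independent of its copy, so they act as internal randomness of a bandit algorithm. The total regret is $\Omega(N\sqrt{An})=\Omega(HK\sqrt\lambda)$.

Each of these bounds holds on average over a prior, and hence for some instance. The largest of them is $\Omega(HK\Phi)$. ∎
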